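# Condensation in Reinforced Branching Processes: Gamma Waves, Iterated-Logarithm Growth, and Recurrent Winners

Claude

*Autonomous unpublished manuscript*

## Abstract

In preferential attachment with fitness, and in branching with selection and mutation, a positive fraction $\omega$ of the population can drift towards the maximal fitness. Dereich, Mailler and Mörters (2017) showed that the share of the largest family tends to zero in probability. They conjectured that the drifting mass has a gamma profile, and left the precise growth of the population open. This note answers both questions for fitness tails that vary regularly with any index $\alpha>1$.

The tool is the survivorship tilt that Han (2026) uses for correlated verifier cascades, applied here to a random measure generated by the process itself. We prove the following.

(i) Almost surely, the condensate is asymptotically a tilt of this measure.

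(ii) Its profile converges in probability to a gamma law of shape $\alpha$.

(iii) The population size is determined up to a tight factor. For power tails it has the form $e^t t^{-\alpha}(\log t)^{1-\alpha}(\log\log t)^{1-\alpha}\cdots$.

(iv) The largest share is typically of order $1/\log t$, but its upper limit is almost surely $\omega$. A single family therefore holds essentially the whole condensate infinitely often.

The results also cover the Bianconi–Barabási network with any fixed number of sequentially attached edges per vertex.

## 1 Introduction

In preferential attachment with fitness, a late but fit vertex can overtake an early one. Bianconi and Barabási (2001) predicted that the network condenses when fit vertices are scarce, and that one vertex then holds a positive fraction of all edges. The same transition occurs in Kingman's (1978) model of selection and mutation.

Dereich, Mailler and Mörters (2017), henceforth DMM, placed stochastic versions of both models in the class of *reinforced branching processes*. In the condensation phase, the empirical fitness distribution satisfies

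$$
\Xi_t\ \longrightarrow\ \frac{\beta}{\beta+\gamma}\,\frac{\mu(dx)}{1-x}+\omega\,\delta_1 . \tag{1}
$$

Here $\mu$ is the fitness law of a new family, and $\beta,\gamma$ are the probabilities of mutation and reinforcement.

No individual has fitness 1, so the atom in (1) is the limit of a moving wave. DMM proved that the share of the largest family vanishes in probability. Among their closing open problems are the shape of the wave, conjectured to be gamma, and the subexponential correction to the population size. The difficulty is that no Malthusian parameter exists in this phase, so the usual limit theory for branching processes does not apply.

We take our approach from a different setting. Han (2026) studies errors that pass repeated checks with a latent acceptance rate. Their survival probability is a moment of that rate, hence log-convex in the depth, and the survivors follow a tilted law governed by the upper tail. After discounting by $e^{-t}$, a family of fitness $F$ behaves like an error with acceptance rate $e^{-(1-F)}$.

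Averaging over $\mu$ gives the wrong population size. We therefore take moments of the *realized* fitnesses, weighted by birth time and early luck. Log-convexity then holds on every sample path, and it supplies the regularity that a renewal argument needs. The results are:

1. **A pathwise description** (§3). Up to polynomially small errors, a single random moment function determines the population size, and its tilt determines the condensate.
2. **The gamma wave** (§4). The conjectured gamma form holds, with shape equal to the tail index.
3. **Growth and the largest family** (§4). We give an explicit deterministic normalization for the population and a Fréchet limit for the largest share.
4. **Recurrent winners** (§5). Almost surely, there are arbitrarily late times at which one family holds almost all of the condensate.

Thus the winner-takes-all prediction fails at a typical time, yet comes true infinitely often on almost every path.

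## 2 Setup

**Families.** Fix an integer $d\ge1$ and a probability measure $\mu$ on $(0,1)$. Family $n$ is founded at a finite time $\tau_n$, where $0=\tau_1<\tau_2<\cdots$. It has a fitness $F_n\sim\mu$ and an independent rate-one Yule process $Y_n$ started from $d$ individuals. Put

$$
Z_n(t)=Y_n\big(F_n(t-\tau_n)\big)\mathbf 1_{\{t\ge\tau_n\}},\qquad N(t)=\sum_nZ_n(t),\qquad M(t)=\#\{n:\tau_n\le t\},
$$

and $\Xi_t=N(t)^{-1}\sum_nZ_n(t)\delta_{F_n}$. Write $U_n=1-F_n$, and let $F,U$ denote generic copies.

**Assumption 2.1.**

* **(a) Fresh families.** There is a filtration $(\mathcal A_n)$ such that $\tau_n$ is $\mathcal A_{n-1}$-measurable, while $(F_n,Y_n)$ is $\mathcal A_n$-measurable and independent of $\mathcal A_{n-1}$.
* **(b) Balance.** There are constants $\kappa>d$ and $C$ such that $\mathbb EM(t)<\infty$ and $\mathbb EN(t)\ge\kappa\,\mathbb EM(t)-C$ for all $t$. Almost surely, $N(t)=\kappa M(t)+O(M(t)^{2/3})$.
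* **(c) Tail and condensation.** The function $G(u)=\mathbb P(U\le u)$ varies regularly at $0$ with index $\alpha>1$, and
$$\omega:=1-\frac d\kappa\,\mathbb E[1/U]>0 .$$

Two standard models satisfy (a) and (b).

**Reinforced branching processes.** Let $\beta,\gamma\in(0,1]$ with $\beta+\gamma\ge1$. An individual of fitness $f$ has reproduction events at rate $f/\gamma$. An event adds a member to its family with probability $\gamma$ and founds a new family with probability $\beta$. It does both with probability $\beta+\gamma-1$. This is the DMM process, whose time $t$ is our time $\gamma t$.

Take $d=1$ and $\kappa=(\beta+\gamma)/\beta$. Let $\mathcal A_n$ be generated by the complete life histories of the first $n$ families, including the ages at which they found others. This gives (a).

Each event adds at most two individuals, so the number of events by time $t$ has finite mean. At successive events, $N-\kappa M$ makes independent, identically distributed, bounded, centred steps. Its mean is therefore constant, and the law of the iterated logarithm gives the rest of (b).

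**Bianconi–Barabási networks.** Start from one vertex with $d$ half-edges. Each new vertex sends $d$ edges, one at a time, to older vertices. A target is chosen with probability proportional to its fitness times its current degree.

Read a jump of $Z_j$ as an edge arriving at vertex $j$, and let $\tau_{n+1}$ be the time of the $nd$-th such jump. Then $(Z_j(\tau_n))_{j\le n}$ is the degree sequence of the network with $n$ vertices. Condition (a) holds with $\mathcal A_n=\sigma(F_j,Y_j:j\le n)$. Each jump adds at most $d+1$ to $N$, and $|N-2dM|\le d$. So (b) holds with $\kappa=2d$.

**Moments.** Define

$$
m(t)=\mathbb Ee^{-tU},\qquad \bar m(t)=\int_t^\infty m(s)\,ds,\qquad T(t)=-\log m(t).
$$

In Han's terms, $T(t)$ is the evidence supplied by $t$ gates. Karamata's theorems (Bingham, Goldie and Teugels 1987, §§1.5–1.7) give

$$
m(t)\sim\Gamma(\alpha+1)G(1/t),\qquad \bar m(t)\sim\frac{t\,m(t)}{\alpha-1},\qquad T(t)\sim\alpha\log t. \tag{2}
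$$

**Yule limits.** The martingale $e^{-v}Y_n(v)$ converges to a gamma variable $\xi_n$ of mean $d$, and $\mathbb E(e^{-v}Y_n(v)-\xi_n)^2=de^{-v}$. Put

$$
\xi_n^*=\sup_v e^{-v}Y_n(v),\qquad \zeta_n=\sup_v e^{v/4}\,|e^{-v}Y_n(v)-\xi_n| .
$$

Doob's inequality gives $\mathbb E(\xi_n^*)^2<\infty$. Applied on each interval $[i,i+1]$ and summed over $i$, it also gives $\mathbb E\zeta_n<\infty$.

Throughout, $C$ is a deterministic constant and $K$ is an almost surely finite random constant. Neither depends on $t$ or $n$, and both may change from line to line. In almost sure statements, the constants in $O(\cdot)$ may be random.

## 3 Pathwise theory: log-convexity and the tilted condensate

Set $a_n=e^{-\tau_n}$ and $w_n=a_n\xi_n$. The central objects are

$$
H(t)=\sum_nw_ne^{-tU_n},\qquad J(t)=\int_t^\infty H(s)\,ds,\qquad \pi_n(t)=\frac{w_ne^{-tU_n}}{H(t)} .
$$

Thus $H(t)$ is the $t$-th moment of the random measure $\sum_nw_n\delta_{e^{-U_n}}$, and $\pi(t)$ is its survivorship tilt.

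**Lemma 3.1 (Discounted births).** There is $\eta\in(0,\min\{1,\alpha-1\})$ such that $\mathbb E\sum_na_n(1+\tau_n)^\eta<\infty$. Almost surely, $\tau_n\sim\log n$.

The proof is in Appendix A.1. Fix this $\eta$, and put

$$
\delta=\eta/6,\qquad H_\eta(t)=\sum_n(1+\tau_n)^\eta w_ne^{-tU_n}.
$$

We will use the following observation twice.

$(\ast)$ *If $\Theta(t)\ge0$ is nonincreasing for large $t$ and $\mathbb E\Theta(t)\le t^{-r+o(1)}$, then $\Theta(t)\le t^{-r+o(1)}$ almost surely.*

It follows from Markov's inequality and Borel–Cantelli along $t=2^i$.

**Proposition 3.2 (Polynomial decay forces slow change).** Almost surely, $H(t)=t^{-\alpha+o(1)}$, $H_\eta(t)=t^{-\alpha+o(1)}$ and $J(t)=t^{1-\alpha+o(1)}$. Moreover, for all $t\ge2$ and $u\ge0$,

$$
\exp\Big(-\frac{Ku\log t}{t}\Big)\le\frac{H(t+u)}{H(t)}\le1,\qquad H(t)\le\frac{K\log t}{t}\,J(t). \tag{3}
$$

*Proof.* Assumption 2.1(a) and Lemma 3.1 give $\mathbb EH_\eta(t)=Cm(t)$. By $(\ast)$, $H\le H_\eta\le t^{-\alpha+o(1)}$.

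For the lower bound, fix $\epsilon>0$ and let $t=2^i$ be large. Except with probability at most $\exp(-t^{\epsilon/2})$, one of the first $\lceil t^{\alpha+\epsilon}\rceil$ families has $U_n\le1/t$ and $\xi_n\ge1$. Since $a_n$ decreases and $a_n=n^{-1+o(1)}$, Borel–Cantelli gives $H(t)\ge t^{-\alpha-\epsilon+o(1)}$. Monotonicity extends this to all large $t$, and integration gives the estimate for $J$.

By Hölder's inequality, $\log H$ is convex. Comparing chords,

$$
\frac{\log H(t)-\log H(t+u)}{u}\le\frac{\log H(0)-\log H(t)}{t}\le\frac{K\log t}{t}.
$$

This is the first part of (3). Integrating that part over $u$ gives the second. ∎

Let $\mathcal C_t=\{n:U_n\le(\log t)^2/t\}$ be the set of families near the maximal fitness, and put $c=1/(\kappa\omega)$.

**Theorem 3.3 (The condensate is a survivorship tilt).** Almost surely,

$$
N(t)=\omega^{-1}e^tH(t)\,\big(1+O(t^{-\delta})\big), \tag{4}
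$$

$$
\sum_n\Big|\mathbf 1_{\{n\in\mathcal C_t\}}\frac{Z_n(t)}{N(t)}-\omega\,\pi_n(t)\Big|+\max_{n\notin\mathcal C_t}\frac{Z_n(t)}{N(t)}=O(t^{-\delta}), \tag{5}
$$

$$
\tau_n=\log n+O(\log\log n),\qquad a_n=\frac{c\,H(\log n)}{n}\,\big(1+O((\log n)^{-\delta})\big). \tag{6}
$$

The proof is in Appendix A.2.

*Remark 3.4 (Mechanism).* Families born before time $\sqrt t$ contribute about $e^tH(t)$. Later families obey a law of large numbers, which yields a defective renewal equation driven by $H$. By (3), the driving term is almost constant over the time the renewal equation needs to relax. The equation therefore just multiplies it by $1/\omega$.

## 4 Typical times: gamma wave, growth, largest family

By (6), the weights that define $H$ are themselves values of $H$ at much earlier times. This closes a recursion. Put $b=d/(\kappa\omega)$.

**Proposition 4.1 (Recursion).** For all $t$ with $T=T(t)\ge2$,

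$$
H(t)=b\,m(t)\,J(T)\,(1+\varepsilon_0(t)),\qquad J(t)=b\,\bar m(t)\,J(T)\,(1+\varepsilon_1(t)). \tag{7}
$$

Here $|\varepsilon_0(t)|+|\varepsilon_1(t)|\le K\,T^{-\delta}\Lambda_t$ for random variables $\Lambda_t$ with $\sup_t\mathbb E\Lambda_t^{1/4}<\infty$.

The proof is in Appendix A.3. In particular both errors vanish in probability. Dividing the two relations and using (2) gives

$$
\frac{J(t)}{t\,H(t)}\longrightarrow\frac1{\alpha-1}\quad\text{in probability}. \tag{8}
$$

**Theorem 4.2 (Gamma wave).** For every $x>0$,

$$
\Xi_t\big(1-\tfrac xt,\,1\big)\longrightarrow\frac{\omega}{\Gamma(\alpha)}\int_0^xy^{\alpha-1}e^{-y}\,dy\quad\text{in probability}.
$$

On the time scale of DMM, the upper limit of the integral is $\gamma x$.

*Proof.* The random probability measure $\sum_n\pi_n(t)\delta_{tU_n}$ has Laplace transform $\lambda\mapsto H((1+\lambda)t)/H(t)$.

Fix $\lambda\ge0$ and let $T'=T((1+\lambda)t)$. By regular variation, $T'-T$ is bounded. So (3) gives

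$$
0\le J(T)-J(T')\le(T'-T)H(T)=o(J(T)).
$$

By (7), the transform converges in probability to $(1+\lambda)^{-\alpha}$.

Every sequence of times tending to infinity has a subsequence along which this convergence is almost sure for all rational $\lambda$. Along that subsequence, the measures converge weakly to the gamma law of shape $\alpha$. This law has no atoms, so (5) gives the claim. ∎

For the growth, put $t_0=t$ and $t_{j+1}=T(t_j)$. Jensen's inequality gives $T(s)\le s\,\mathbb EU$, and $\mathbb EU<1$. Hence only finitely many $t_j$ exceed 1.

**Theorem 4.3 (Growth).** Define

$$
f(t)=e^t\,m(t)\prod_{j\ge1:\ t_j>1}b\,\bar m(t_j).
$$

Then $\log\big(N(t)/f(t)\big)$ is tight as $t\to\infty$.

If $G(u)\asymp u^\alpha$, write $\log_j$ for the $j$-fold logarithm. Then for every fixed $r\ge1$,

$$
N(t)=e^t\,t^{-\alpha}\Big(\prod_{j=1}^{r-1}\log_jt\Big)^{1-\alpha}(\log_rt)^{1-\alpha+o_{\mathbb P}(1)} .
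$$

The proof is in Appendix A.4. The first family alone gives $\mathbb EN(t)\ge d\,e^tm(t)$, so the population is typically much smaller than its mean.

**Theorem 4.4 (Typical largest share).** Let $\mathcal E$ be a standard exponential variable. Then

$$
\log t\cdot\frac{\max_nZ_n(t)}{N(t)}\ \Longrightarrow\ \omega\,\frac{\alpha-1}{\alpha}\cdot\frac1{\mathcal E}.
$$

The proof is in Appendix A.5.

## 5 Exceptional times: when the winner takes all

The limit in Theorem 4.4 has a tail of order $1/y$. This suggests that a macroscopic family appears near time $2^i$ with probability of order $1/i$, which is not summable. The next theorem confirms that such families keep appearing.

**Theorem 5.1 (Recurrent winners).** Almost surely,

$$
\liminf_{t\to\infty}\frac{\max_nZ_n(t)}{N(t)}=0,\qquad \limsup_{t\to\infty}\frac{\max_nZ_n(t)}{N(t)}=\omega .
$$

More precisely, there are deterministic times $s_n\to\infty$ with the following property. Almost surely, along an infinite set of indices $n$, we have $s_nU_n\le1$ and $\pi_n(s_n)\to1$.

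The proof is in Appendix A.6. Along these times $\Xi_t(1-2/t,1)\to\omega$, so Theorem 4.2 cannot be improved to almost sure convergence. The same is true of Theorem 4.3, whatever the normalization.

**Corollary 5.2 (No almost sure normalization).** For every deterministic function $h>0$, the probability that $N(t)/h(t)$ has a finite positive limit is zero.

*Proof.* Let $R(t)=H(t)H(3t)/H(2t)^2$. The proof of Theorem 4.2 shows that $R(t)\to(4/3)^\alpha$ in probability.

On the event in question, (4) gives $R(t)\sim h(t)h(3t)/h(2t)^2$. If that event has positive probability, this deterministic ratio must tend to $(4/3)^\alpha$. Then $R(t)\to(4/3)^\alpha$ on the event.

However, along the indices of Theorem 5.1,

$$
H(js_n)/H(s_n)=e^{-(j-1)s_nU_n}+o(1)\qquad(j=2,3).
$$

Since $s_nU_n\le1$, this gives $R(s_n)\to1$, a contradiction. ∎

**Corollary 5.3 (Networks).** Consider the Bianconi–Barabási network of §2 under Assumption 2.1(c), so that $\omega=1-\frac12\mathbb E[1/U]$. Let $D_n$ be the maximal degree when there are $n$ vertices. Then

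$$
\frac{\log\log n}{2dn}\,D_n\Longrightarrow\omega\,\frac{\alpha-1}{\alpha}\cdot\frac1{\mathcal E},\qquad \limsup_{n\to\infty}\frac{D_n}{2dn}=\omega\quad\text{almost surely}.
$$

The fraction of total degree at fitness above $1-x/\log n$ converges in probability to the limit in Theorem 4.2.

*Proof.* For $s\le t$, both $\pi_j(s)$ and $\pi_j(t)$ are at least $w_je^{-tU_j}/H(s)$. Hence

$$
\|\pi(s)-\pi(t)\|_1\le2\big(1-H(t)/H(s)\big).
$$

If $n=\lceil e^t\rceil$, then (3) and (6) give $\|\pi(\tau_n)-\pi(t)\|_1=O((\log t)^2/t)$. By (5), the three limit statements transfer from time $t$ to time $\tau_n$. Finally, $N(\tau_n)=(2n-1)d$. ∎

**Example.** Take the tree ($d=1$) with fitness density $3(1-x)^2$. Then $\alpha=3$ and $\omega=1/4$. The maximal degree is typically about $n/(3\mathcal E\log\log n)$. Yet for infinitely many $n$, one vertex is adjacent to $(\frac12-o(1))n$ others.

## 6 Related work

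**The macroscopic transition.** Borgs, Chayes, Daskalakis and Roch (2007) proved condensation in the network model. Dereich and Ortgiese (2014) extended it to a broad class of attachment rules. These results identify limits such as (1) without resolving the atom.

**Inside the condensate.** The closest earlier work is DMM and Dereich (2016).

DMM describe the largest families relative to a random time, and prove that their share vanishes in probability. Mailler, Mörters and Senkevich (2021) extend that extremal analysis to other growth processes and tails. Theorem 4.4 gives the rate at which the share vanishes, and Theorem 5.1 shows that it does not vanish almost surely. As we recall it, the DMM conjecture is displayed with shape parameter $1+\alpha$. When $\alpha$ is the index of the tail of $\mu$, Theorem 4.2 shows that the parameter is $\alpha$.

Dereich studies a related network in which a newcomer's edges are conditionally independent Poisson variables. He obtains a detailed description of the condensate at typical times, including a gamma profile and a sublinear maximal degree. Section 4 should be read as the counterpart of that description for reinforced branching processes and fixed out-degrees, and we do not claim its phenomena as new in themselves. We know of no earlier version of Theorems 3.3 and 5.1. Godrèche and Luck (2010) discuss successions of temporary leaders by non-rigorous methods.

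**Deterministic waves.** Gamma profiles were established for Kingman's model by Dereich and Mörters (2013), and for other deterministic equations by Betz, Dereich and Mörters (2018).

**Methods.** Tilted fitness laws already appear in Kingman (1978), and the log-convexity of moments is classical. Han's (2026) combined use of the tilt, concavity and the tail exponent suggested Proposition 3.2. The filtration by birth order and its martingales come from Nerman (1981). The continuous-time embedding goes back to Athreya and Karlin (1968).

## 7 Limitations and outlook

(1) We require $\alpha>1$ and $\omega>0$. The boundary cases $\alpha=1$ and $\omega=0$ are not covered, nor are tails thinner than every power.

(2) For $d\ge2$, degrees are updated after each edge. Other attachment conventions need a separate argument.

(3) Theorem 4.3 gives tightness and does not identify the subsequential limit laws.

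(4) The descriptions of the condensation literature are from memory and may omit recent work. No proof here depends on them.

## Appendix A. Deferred proofs

Put

$$
x(t)=e^{-t}M(t),\qquad g(t)=m(t)+m'(t)=\mathbb E[Fe^{-tU}],\qquad k=\frac{d}{\kappa-d}\,g,\qquad q=\int_0^\infty k .
$$

We have $0\le g\le m$ and $\int_0^\infty g=\mathbb E[1/U]-1$. Hence

$$
1-q=\frac{\kappa\omega}{\kappa-d}>0,\qquad c=\frac1{\kappa-d}+qc. \tag{9}
$$

On $\{\tau_n\le t\}$, Assumption 2.1(a) gives

$$
\mathbb E\big[e^{-t}Z_n(t)\mid\mathcal A_{n-1}\big]=d\,a_n\,m(t-\tau_n). \tag{10}
$$

Integrating $e^{-s}m(t-s)$ by parts against $dM(s)$ gives, for $0\le r\le t$,

$$
\sum_{r<\tau_n\le t}a_n\,m(t-\tau_n)=x(t)-m(t-r)\,x(r)+\int_r^tx(s)\,g(t-s)\,ds. \tag{11}
$$

In the same way, the sum over all $\tau_n\le t$ equals $x(t)+(g*x)(t)$.

### A.1 Lemma 3.1 (discounted births)

The function $\bar x=\mathbb Ex$ is locally bounded. By (10), (11) and balance,

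$$
\kappa\bar x(t)-Ce^{-t}\le d\,\bar x(t)+d\,(g*\bar x)(t),\qquad\text{so}\qquad \bar x(t)\le Ce^{-t}+(k*\bar x)(t).
$$

Since $k\le Cm$ and $q<1$, dominated convergence provides $\eta\in(0,\min\{1,\alpha-1\})$ with

$$
q_\eta:=\int_0^\infty(1+t)^\eta k(t)\,dt<1 .
$$

Let $I_A=\int_0^A(1+t)^\eta\bar x(t)\,dt$. The inequality $1+t\le(1+s)(1+t-s)$ gives $I_A\le C+q_\eta I_A$. So $I_A$ is bounded in $A$. The first claim follows because

$$
\int_0^\infty(1+t)^\eta x(t)\,dt=\sum_n\int_{\tau_n}^\infty(1+t)^\eta e^{-t}\,dt\ge\sum_na_n(1+\tau_n)^\eta .
$$

In particular $x(t)\le\sum_na_n<\infty$, so $M(t)\le Ke^t$. Conversely, for each $\epsilon>0$ some family has fitness above $1-\epsilon$, and its Yule limit is positive. Hence $\liminf t^{-1}\log N(t)\ge1$. By balance, $\log M(t)\sim t$. Setting $t=\tau_n$ gives $\tau_n\sim\log n$. ∎

### A.2 Theorem 3.3 (tilted condensate)

Call family $n$ *old* if $\tau_n\le\sqrt t$, and *young* otherwise. Call a quantity *negligible* if it is almost surely $O(t^{-2\delta}H(t))$. Note that $2\delta=\eta/3$ is smaller than each of $\eta/2$, $1/2$ and $(\alpha-1)/2$.

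By Lemma 3.1 and Assumption 2.1(a), the sums $\sum_na_n\zeta_n$ and $\sum_na_n(\xi_n^*)^2$ have finite means. They are therefore almost surely finite.

*Step 1: old families.* With $s=t-\tau_n$,

$$
\big|e^{-t}Z_n(t)-w_ne^{-sU_n}\big|\le a_n\zeta_n\,e^{-sU_n-sF_n/4}\le a_n\zeta_n\,e^{-s/4}.
$$

Thus, for $t\ge4$,

$$
\sum_{\rm old}\big|e^{-t}Z_n(t)-w_ne^{-tU_n}\big|\le Ke^{-t/8}+H(t-\sqrt t)-H(t). \tag{12}
$$

This is negligible by Proposition 3.2. So is

$$
\sum_{\rm young}w_ne^{-tU_n}\le t^{-\eta/2}H_\eta(t). \tag{13}
$$

Hence the old families contribute $H(t)$ to $e^{-t}N(t)$, up to a negligible error.

*Step 2: young families.* By (10),

$$
S(t)=\sum_{\sqrt t<\tau_n\le t}\big(e^{-t}Z_n(t)-d\,a_n\,m(t-\tau_n)\big)
$$

is a sum of martingale differences in $n$. Since $e^{-t}Z_n(t)\le a_n\xi_n^*$,

$$
\mathbb ES(t)^2\le C\,\mathbb E\sum_{\rm young}a_n^2\le Ce^{-\sqrt t}.
$$

By Borel–Cantelli, $|S(t)|\le e^{-\sqrt t/4}$ at all sufficiently large points of the grid $\{\sqrt i:i\in\mathbb N\}$.

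Balance and $M(t)\le Ke^t$ give $e^{-t}N(t)=\kappa x(t)+O(e^{-t/3})$. Combine this with Step 1 and (11). At grid points, up to a negligible error,

$$
(\kappa-d)\,x(t)=H(t)-d\,m(t-\sqrt t)\,x(\sqrt t)+d\int_{\sqrt t}^tx(s)\,g(t-s)\,ds. \tag{14}
$$

*Step 3: contraction.* Put

$$
\rho(s)=\frac{x(s)}{H(s)},\qquad B(t)=\sup_{1\le s\le t}s^\delta|\rho(s)-c|<\infty .
$$

Then $x(s)\le(c+B(t))H(s)$ on $[1,t]$. By Proposition 3.2, $m(t-\sqrt t)H(\sqrt t)$ is negligible. So is

$$
\int_{\sqrt t}^{t-\sqrt t}H(s)\,m(t-s)\,ds\le m(t/2)J(\sqrt t)+H(t/2)\,\bar m(\sqrt t)=t^{-\alpha-(\alpha-1)/2+o(1)}.
$$

On $[t-\sqrt t,t]$, (3) gives $H(s)=H(t)(1+O(t^{-2\delta}))$. Dividing (14) by $(\kappa-d)H(t)$ therefore yields

$$
\rho(t)=\frac1{\kappa-d}+\int_0^{\sqrt t}\rho(t-u)\,k(u)\,du+O(t^{-2\delta})\,(1+B(t)).
$$

Subtract the identity for $c$ in (9), and use $\int_{\sqrt t}^\infty k=O(t^{-2\delta})$. At grid points this gives

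$$
t^\delta|\rho(t)-c|\le(q+o(1))\,B(t)+o(1). \tag{15}
$$

Consecutive grid points $t'<t$ satisfy $t-t'\le1/t$. Both $M(s)$ and $e^sH(s)$ are nondecreasing, and the latter grows by a factor at most $e^{1/t}$ on $[t',t]$. Hence

$$
e^{-1/t}\rho(t')\le\rho(s)\le e^{1/t}\rho(t)\qquad(t'\le s\le t).
$$

So a bound of the form (15) also holds for $s^\delta|\rho(s)-c|$ on this interval.

Fix $q'\in(q,1)$. There is then a random $t_*$ such that every grid point $t\ge t_*$ satisfies

$$
B(t)\le\max\{B(t_*),\ q'B(t)+1\}.
$$

Thus $B$ is bounded, which means $x(t)=cH(t)(1+O(t^{-\delta}))$. Since $\kappa c=1/\omega$, this proves (4).

At $t=\tau_n$ we have $x(t)=na_n$. Therefore $\tau_n-\log n=-\log x(\tau_n)=O(\log\log n)$. By (3), replacing $H(\tau_n)$ by $H(\log n)$ costs a relative error $O((\log\log n)^2/\log n)$. This proves (6).

*Step 4: localization.* First,

$$
\sum_{n\notin\mathcal C_t}w_ne^{-tU_n}\le H(0)\,e^{-(\log t)^2},
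$$

which is negligible.

Second, the young families in $\mathcal C_t$ contribute at most $\Theta(t)=\sum_{{\rm young},\,n\in\mathcal C_t}a_n\xi_n^*$ to $e^{-t}N(t)$. This function is nonincreasing for $t\ge e^2$, and

$$
\mathbb E\Theta(t)\le C\,t^{-\eta/2}\,G\big((\log t)^2/t\big)=t^{-\alpha-\eta/2+o(1)}.
$$

By $(\ast)$, it is negligible.

Third, every young family satisfies $e^{-t}Z_n(t)\le a_n\xi_n^*\le Ke^{-\sqrt t/2}$, because $a_n(\xi_n^*)^2$ is bounded in $n$.

These three bounds, together with (12), (13) and (4), prove (5). ∎

### A.3 Proposition 4.1 (recursion)

Let $\psi(y)$ be either $e^{-y}$ or $e^{-y}/y$, and put $\chi_n=\xi_n\psi(tU_n)$. These variables are independent and identically distributed. In the two cases, $\sum_na_n\chi_n$ equals $H(t)$ and $J(t)/t$ respectively. The corresponding means $\mathbb E\chi_1$ are $d\,m(t)$ and $d\,\bar m(t)/t$, both of order $m(t)$.

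For fixed $0<r<\alpha$, we have $\mathbb E\chi_1^r=O(m(t))$. For the first choice of $\psi$, this follows from $m(rt)=O(m(t))$ and holds for every $r>0$. For the second,

$$
\mathbb E\big[(tU)^{-r}e^{-rtU}\big]=\frac{t^{-r}}{\Gamma(r)}\int_0^\infty v^{r-1}m(rt+v)\,dv=O(m(t)),
$$

by splitting the integral at $v=t$ and applying Karamata's theorem.

Let $\nu=\lceil1/m(t)\rceil$, and define

$$
\Lambda^-=\sum_{n<\nu}\Big(\frac\nu n\Big)^2\chi_n,\qquad
\Lambda^+=\sum_{i\ge0}2^{-i}\max_{2^i\nu\le j<2^{i+1}\nu}\Big|\sum_{n=2^i\nu}^{j}(\chi_n-\mathbb E\chi_1)\Big| .
$$

Subadditivity of $y\mapsto y^{1/4}$ gives

$$
\mathbb E(\Lambda^-)^{1/4}\le Cm(t)\sum_{n<\nu}(\nu/n)^{1/2}\le C .
$$

Fix $p\in(1,\min\{2,\alpha\})$. The inequality of von Bahr and Esseen (1965) states that $\mathbb E|\sum X_j|^p\le2\sum\mathbb E|X_j|^p$ for independent centred variables. Together with Doob's inequality, it bounds the $L^p$ norm of the $i$-th maximum by $C2^{i/p}$. Hence $\mathbb E\Lambda^+\le C$.

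By (6), $a_n\le KH(\log n)/n$ for all $n$. For $n<\nu$ we have $\log n<T$. Since all $U_j<1$, this gives $H(\log n)\le e^{T-\log n}H(T)$. Therefore

$$
a_n\le K\,m(t)H(T)\times\begin{cases}(\nu/n)^2,&n<\nu,\\ \nu/n,&n\ge\nu.\end{cases} \tag{16}
$$

Apply (16) termwise for $n<\nu$. For $n\ge\nu$, use that $a_n$ decreases and sum by parts on each block $[2^i\nu,2^{i+1}\nu)$. This gives

$$
\sum_{n<\nu}a_n\chi_n\le Km(t)H(T)\Lambda^-,\qquad
\Big|\sum_{n\ge\nu}a_n(\chi_n-\mathbb E\chi_1)\Big|\le Km(t)H(T)\Lambda^+ . \tag{17}
$$

These bounds hold pathwise, so dependence between the $a_n$ and the $\chi_n$ plays no role.

The decreasing function $y\mapsto H(\log y)/y$ has integral $J(T)$ over $[e^T,\infty)$. Its sum over the integers $n\ge\nu$ differs from that integral by at most $m(t)H(T)$. So (6) and (3) give

$$
\sum_{n\ge\nu}a_n=c\,J(T)\,\big(1+O(T^{-\delta})\big). \tag{18}
$$

Finally, (3) implies $H(T)\le KT^{-\delta}J(T)$. Since $b=dc$, (17) and (18) prove (7). We may take $\Lambda_t$ to be 1 plus the sum of $\Lambda^-+\Lambda^+$ over the two choices of $\psi$. ∎

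### A.4 Theorem 4.3 (growth)

Fix $A$ with $T(A)\ge2$, and take $t>A$. Let $L$ be the first index with $t_L\le A$, so that $t_L>T(A)$. Iterating (7) gives

$$
H(t)=b\,m(t)\,J(t_L)\,(1+\varepsilon_0(t))\prod_{j=1}^{L-1}b\,\bar m(t_j)\,(1+\varepsilon_1(t_j)).
$$

Since $t_{j+1}\le t_j\,\mathbb EU$, we have $\sum_{j=1}^Lt_j^{-r}\le C_rT(A)^{-r}$ for every $r>0$. By Markov's inequality, outside an event of probability $O(T(A)^{-\delta/8})$,

$$
\Lambda_{t_j}\le t_{j+1}^{\delta/2}\qquad\text{for all }0\le j<L .
$$

When this holds, the absolute values of the errors sum to at most $KT(A)^{-\delta/2}$, where $K$ does not depend on $A$. The product of the error factors therefore lies in $[1/2,2]$ with probability tending to one as $A\to\infty$, uniformly in $t>A$.

For fixed $A$, we have $0<J(A)\le J(t_L)\le J(T(A))<\infty$. The factors of $f(t)$ with $j\ge L$ are bounded in number, and each lies in $[b\bar m(A),b\bar m(1)]$. With (4), this proves tightness.

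For the last assertion, stop the iteration after $r$ steps. Then use $t_j\sim\alpha\log_jt$, $m(s)\asymp s^{-\alpha}$, $\bar m(s)\asymp s^{1-\alpha}$ and $J(s)=s^{1-\alpha+o(1)}$. ∎

### A.5 Theorem 4.4 (typical largest share)

Take $\chi_n=\xi_ne^{-tU_n}$ and set

$$
X_n=\frac{a_n\chi_n}{b\,m(t)H(T)},\qquad X_n'=\frac{\chi_n}{d\,m(t)\,n}.
$$

By (7) and (8),

$$
\max_n\pi_n(t)=(1+o_{\mathbb P}(1))\,\frac{\alpha-1}{T}\,\max_nX_n .
$$

In view of (2) and (5), it suffices to prove that $\max_nX_n\Rightarrow1/\mathcal E$.

Fix $\epsilon\in(0,1)$ and split the indices into three ranges.

* For $\epsilon\nu\le n\le\nu/\epsilon$, (3) and (6) give $X_n/X_n'\to1$ uniformly, almost surely.
* For $n<\epsilon\nu$, (16) bounds both variables by $K(\nu/n)^2\chi_n$. The sum of $(\nu/n)^2\chi_n$ over this range has moment of order $1/4$ at most $C\sqrt\epsilon$.
* For $n>\nu/\epsilon$, both are at most $K(\nu/n)\chi_n$. The sum of $(\nu/n)^2\chi_n^2$ over this range has mean at most $C\epsilon$.

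The maxima over the two outer ranges thus vanish in probability as $\epsilon\to0$, uniformly in $t$. It remains to treat $\max_nX_n'$.

Fix $y>0$ and put $V=\chi_1/(y\,d\,m(t))$. Then $\mathbb EV=1/y$, and

$$
\mathbb E\min\{V,1\}\le\mathbb EV^{1/4}=O(m(t)^{3/4})\to0 .
$$

Both $\mathbb P(V>1)$ and $\mathbb EV-\sum_{n\ge1}\mathbb P(V>n)$ lie between $0$ and $\mathbb E\min\{V,1\}$. By independence,

$$
\mathbb P\big(\max_nX_n'\le y\big)=\prod_{n\ge1}\big(1-\mathbb P(V>n)\big)\longrightarrow e^{-1/y}.\qquad∎
$$

### A.6 Theorem 5.1 (recurrent winners)

The lower limit is zero by Theorem 4.4. The upper limit is at most $\omega$ by (5). Again by (5), it suffices to prove the final assertion of the theorem.

For $n\ge16$, define $s_n$ by

$$
m(s_n)=\frac1{n\log n\,\log\log n},
$$

and let $W_n=\{s_nU_n\le1,\ \xi_n\ge1\}$. These events are independent. By (2), $\mathbb P(W_n)\asymp m(s_n)$, so $\sum_n\mathbb P(W_n)=\infty$. On $W_n$, family $n$ contributes at least $a_n/e$ to $H(s_n)$.

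*The competitors.* Apply Appendix A.3 with $t=s_n$ and $\psi(y)=e^{-y}$. Here $n<\nu$ and $T(s_n)\ge\log n$. Let $\Lambda^{(n)}$ be $\Lambda^-+\Lambda^+$ with the $n$-th term of $\Lambda^-$ deleted. It is independent of $W_n$, and the sequence $(\Lambda^{(n)})$ is tight. By (16)–(18) and the monotonicity of $H$ and $J$,

$$
\sum_{j\ne n}w_je^{-s_nU_j}\le K\,m(s_n)\,\big[J(\log n)+H(\log n)\,\Lambda^{(n)}\big]. \tag{19}
$$

The quantity $J(\log n)$ depends on family $n$, so we replace it by the $\mathcal A_{n-1}$-measurable sum

$$
Q_n=\sum_{j<n}\frac{w_j}{U_j}\,e^{-U_j\log n}.
$$

By Lemma 3.1 and Proposition 3.2, almost surely,

$$
0\le J(\log n)-Q_n\le(1+\tau_n)^{-\eta}\int_{\log n}^\infty H_\eta(s)\,ds=o\big(J(\log n)\big). \tag{20}
$$

*Infinitely many successes.* Define

$$
B_n=\big\{\Lambda^{(n)}>\log n\big\}\ \cup\ \big\{Q_n>n\,a_n\log n\,\sqrt{\log\log n}\big\}.
$$

Each of the two events is independent of $W_n$, the second because it is $\mathcal A_{n-1}$-measurable. Each has probability tending to zero. For the second, this follows from $Q_n\le J(\log n)$, (6) and (8). Hence $\mathbb P(W_n\cap B_n)=o(\mathbb P(W_n))$.

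Let $\Sigma_r=\sum_{16\le n\le r}\mathbb P(W_n)$, which tends to infinity. By Chebyshev's inequality, the number of $n\le r$ for which $W_n$ occurs is $(1+o_{\mathbb P}(1))\Sigma_r$. By Markov's inequality, the number for which $W_n\cap B_n$ occurs is $o_{\mathbb P}(\Sigma_r)$. So the number of occurrences of $W_n\setminus B_n$ tends to infinity in probability. It is nondecreasing in $r$, so it tends to infinity almost surely.

Along these indices, (19), (20) and (6) give

$$
\sum_{j\ne n}w_je^{-s_nU_j}\le\frac{K\,a_n}{\sqrt{\log\log n}},\qquad w_ne^{-s_nU_n}\ge\frac{a_n}{e}.
$$

Thus $\pi_n(s_n)\to1$ along them. ∎
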